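\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cb}{\bar{C}_1}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\F}{_{\mathrm F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Coding Theorem for Identical Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rates in optical wavelength-division multiplexing are often estimated by giving all users the same input distribution and maximizing the mutual information of one of them. We supply the coding theorem that this quantity has lacked. If all transmitters of a memoryless interference channel use one codebook, the capacity is the multiletter version of that quantity. The only exception is a channel law that is invariant under a permutation moving the primary user, for which the capacity is zero. Two other features of Shannon's theorem are lost, already with two users. First, there is in general no strong converse. For finite, symmetric, nonexceptional two-user channels with strong interference, we determine the limit of the least error probability at every rate outside a countable set of thresholds. The limit is always $0$ or one of $1,1/2,1/3,\ldots$, and all these values occur. Second, no algorithm computes the capacity to a prescribed precision, either for linear Gaussian vector channels or for finite channels, when the dimensions or alphabets are part of the input. This holds even for finite channels whose capacity region with individual codebooks is achieved by time division.
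\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{hree} facts make the capacity of a discrete memoryless channel a useful number. The maximum mutual information is the largest achievable rate \cite{shannon}. It can be computed to any precision \cite{blahut}. And at every higher rate, the error probability tends to one \cite{wolfowitz}.

In a wavelength-division multiplexing (WDM) system, the users disturb each other through the fiber nonlinearity, so the rate of one user depends on what the others are assumed to do \cite{behavioral}. A common assumption, made for example in \cite{essiambre}, is that all users have the same input distribution. Agrell \cite{agrell} named the resulting maximum of the mutual information the \emph{constrained information capacity} $C_1$ and proved that it is nondecreasing in the power. He observed that $C_1$ is achievable, but that no coding theorem was available to say whether, or in what sense, it is the largest achievable rate.

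If the interfering symbols are taken to be independent between channel uses, the primary user sees a memoryless point-to-point channel. Identical transmitters, however, send codewords. We therefore study the operational problem in which they all use the same codebook, and ask which of the three facts survive.

The closest earlier work falls into three groups. With individual codebooks, Ahlswede \cite{ahlswede71} expressed the capacity region as a multiletter limit. Under strong interference, the region has a single-letter form \cite{costa} and a strong converse \cite{kosut}. A common codebook is the defining feature of unsourced random access \cite{polyanskiy17,yavas}, where one receiver recovers the set of messages and need not know who sent what. Finally, capacity is known to be uncomputable for channels with memory \cite{elkouss} and, recently, for scalar Gaussian relay and interference networks in which each node has its own code \cite{gaussnet}. The solvability of network coding is undecidable \cite{li}.

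We prove that the first fact survives and that the other two do not.
\begin{itemize}
\item For any number of users and general alphabets, the capacity with a common codebook is the multiletter version of $C_1$, unless the channel law has a symmetry that makes it zero (Theorem~\ref{th:coding}).
\item For finite symmetric two-user channels with strong interference and without that symmetry, the least error probability converges to a staircase function of the rate. Its nonzero values are reciprocals of integers, and its steps are at single-letter thresholds (Theorem~\ref{th:stairs}).
\item For two users, the capacity is uncomputable over linear Gaussian vector channels and over finite channels (Theorem~\ref{th:uncomp}). The finite channels can be chosen so that the problem with individual codebooks is solved exactly by time division.
\end{itemize}
The staircase is not proved without strong interference. The last result concerns families of channels of unbounded size and makes no claim about any particular fiber model.

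\section{Channel Capacity with a Common Code}

There are $k\ge2$ transmitters with the same input alphabet $\X$. The primary receiver observes $Y_1\in\Y$ through a memoryless law $f(\cdot|x_1,\ldots,x_k)$, which does not depend on the input distributions. The alphabets are Borel subsets of Euclidean spaces, and the channel is \emph{finite} if both are finite. The user-dependent scale factors allowed in \cite{agrell} can be absorbed into $f$.

The cost function $b\ge0$ is assumed to vanish at some input. The cost of a block is the average cost of its symbols, and it is limited by $\beta>0$. The choice $b=0$ means no constraint. Logarithms are natural, and $H_2$ is the binary entropy function.

\begin{definition}
A \emph{common code} of length $N$ and rate $R$ is a list of $\lceil e^{NR}\rceil$ words in $\X^N$, each of cost at most $\beta$. Transmitter $j$ sends the word indexed by its message $M_j$, and the messages are independent and uniform. The \emph{common-code capacity} is the supremum of the rates at which receiver 1 can recover $M_1$ with an error probability that tends to zero.
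\end{definition}

If $b$ takes every nonnegative value, one extra symbol makes the cost of each codeword exactly $\beta$, as in \cite{agrell}, so an equality constraint gives the same capacity. The corresponding information quantities are
\begin{equation}
C_1^{(N)}\triangleq\frac1N\sup I(X_1;Y_1),\qquad \Cb\triangleq\sup_N C_1^{(N)},
\end{equation}
where $X_1,\ldots,X_k$ are independent blocks of length $N$ with one and the same distribution, of expected cost at most $\beta$. The quantity $C_1$ of \cite{agrell} corresponds to $N=1$.

\begin{definition}
The channel is \emph{ambiguous} if there is a permutation $\pi$ with $\pi(1)\ne1$ such that $f(\cdot|x_1,\ldots,x_k)=f(\cdot|x_{\pi(1)},\ldots,x_{\pi(k)})$ for all inputs.
\end{definition}

This condition plays a role similar to that of symmetrizability for arbitrarily varying channels \cite{csiszar}.

For $k=2$, the law $f$ generates a \emph{symmetric} interference channel, whose second output $Y_2$ has the law $f(\cdot|x_2,x_1)$. Its \emph{ordinary} capacity region is the one with individual codebooks. We write $P_e(N,R)$ for the least probability, over common codes and pairs of decoders, that at least one receiver fails to recover its own message.

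\section{The Coding Theorem}

Random coding meets a new obstacle here: the interfering codewords belong to the receiver's own codebook and may pass its decoding test. The following lemma removes this obstacle. It also lets the codebook consist of several parts, which is needed in Sec.~\ref{sec:stairs}.

\begin{lemma}\label{lem:roles}
Let $f$ be unambiguous, let $R>0$, and let $\mu_1,\ldots,\mu_m$ be distributions on $\X^{N_0}$ of expected cost at most $\beta$. For $a\in\{1,\ldots,m\}^k$, let $I_a=I(X_1;Y_1)/N_0$ for independent blocks $X_j\sim\mu_{a_j}$. Define the \emph{role} of a message as its index modulo $m$. Then there are common codes of rate $R$, one for each length $N$, for which the following event has vanishing probability: the roles $a$ of the $k$ messages satisfy $I_a>R$, and receiver 1 errs.
\end{lemma}

\begin{IEEEproof}
We may assume that some $I_a>R$, so that $f$ depends on its first argument. Each codeword will consist of a body and a short tail.

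\emph{The tail.} Fix $T\ge k$. Let $t$ and $t'$ be $k$-tuples, each with distinct entries from $\{1,\ldots,T\}$, such that $t_1\ne t_1'$. We claim that for some $\xi\in\X^T$,
\begin{equation}\label{eq:tail}
f(\cdot|\xi_{t_1},\ldots,\xi_{t_k})\ne f(\cdot|\xi_{t'_1},\ldots,\xi_{t'_k}).
\end{equation}
Otherwise, the two sides are the same function of $\xi$. If $\mathcal J$ is the set of arguments on which $f$ depends, then $\{t_j:j\in\mathcal J\}=\{t'_j:j\in\mathcal J\}$. Hence $t'_j=t_{\pi(j)}$ on $\mathcal J$ for a permutation $\pi$ of $\mathcal J$. Extended by the identity, $\pi$ leaves $f$ invariant and moves $1$, a contradiction.

Choose one $\xi$ for each such pair $t,t'$ and repeat it many times. The tail with \emph{tag} $i$ consists of the $i$th components of all these vectors. The receiver performs a binary test for each pair and outputs the first entry of a tuple that wins all its tests. By \eqref{eq:tail}, with enough repetitions, it finds the tag of user 1 with probability at least $1-1/T$ whenever the $k$ tags are distinct. The tails do not depend on $N$.

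\emph{The body.} For each $a$ with $I_a>R$, quantize the input and output blocks finitely so that the mutual information per symbol, say $I'_a$, still exceeds $R$. Choose $\gamma>0$ with $(1-\gamma)I'_a>R+\gamma$ for all these $a$. Give each message a uniform random tag, and a body of $\lfloor(1-\gamma)N/N_0\rfloor$ independent blocks drawn from the distribution of its role. Fill the remaining positions with a zero-cost symbol.

The receiver lists a message if, for one of these $a$ with $a_1$ equal to its role, the quantized information density of its body exceeds $N(R+\gamma)$. If the true roles satisfy $I_a>R$, then $M_1$ is listed with probability tending to one. For every fixed output, the exponential of the information density of an independent body has mean at most one. A message that nobody sent is therefore listed with probability at most $m^ke^{-N(R+\gamma)}$. With probability tending to one, the list thus contains only transmitted messages, and the receiver selects the one with the decoded tag.

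The tags of the $k$ users are distinct except with probability $k^2/T+o(1)$. Hence the event in the lemma has probability at most $(k^2+1)/T+o(1)$, averaged over the codes. A codeword exceeds the cost limit with vanishing probability, and replacing such words by a zero-cost word adds $o(1)$. Letting $T$ grow slowly completes the proof.
\end{IEEEproof}

\begin{theorem}[Coding Theorem]\label{th:coding}
The common-code capacity equals $\Cb$ if the channel is unambiguous, and zero if it is ambiguous.
\end{theorem}

\begin{IEEEproof}
A common code makes the input blocks independent and identically distributed. If its error probability is $p$, Fano's inequality gives
\begin{equation}\label{eq:fano}
(1-p)NR\le I(X_1;Y_1)+\log2\le N\Cb+\log 2.
\end{equation}
For an unambiguous channel, Lemma~\ref{lem:roles} with $m=1$ achieves every rate below $\Cb$. For an ambiguous one, $(M_1,Y_1)$ and $(M_{\pi(1)},Y_1)$ have the same distribution. Any estimate $\hat M$ then satisfies $2\Pr\{\hat M=M_1\}\le1+\Pr\{M_1=M_{\pi(1)}\}$, so $p\ge1/4$ if there are at least two messages.
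\end{IEEEproof}

The tail may use symbols of arbitrarily high cost, since its length is negligible. It resembles the satellites of \cite{agrell}, but here the rare symbols tell the receiver which message is its own.

\begin{corollary}\label{cor:half}
Let $k=2$, let $f$ be unambiguous, and let $C_{\rm sym}$ be the supremum of the $R$ for which $(R,R)$ is in the ordinary capacity region. Then $C_{\rm sym}/2\le\Cb\le C_{\rm sym}$, and $\limsup_N P_e(N,R)\le1/2$ for $0<R<C_{\rm sym}$.
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem:roles} with $m=2$ to the uniform distributions on a good pair of individual codebooks. By symmetry, both receivers succeed with high probability when the roles differ, which has probability $1/2+o(1)$. The lower bound on $\Cb$ then follows from \eqref{eq:fano}, and the upper bound from Theorem~\ref{th:coding}.
\end{IEEEproof}

\section{Rates above Capacity}\label{sec:stairs}

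By Corollary~\ref{cor:half}, the strong converse fails whenever $\Cb<C_{\rm sym}$. We now determine what replaces it. In this section, $k=2$, the channel is finite, there is no cost constraint, and the interference is \emph{strong}:
\begin{equation}\label{eq:strong}
I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1)\quad\text{for all independent }X_1,X_2.
\end{equation}
This inequality extends to blocks of any length \cite{costa}. Put $\Theta_1=\infty$ and, for $m\ge2$,
\begin{equation}\label{eq:theta}
\Theta_m\triangleq\sup\,\min_{a\ne a'}\,\min\Big\{I(X_a;Y_{aa'}|X_{a'},Q),\ \tfrac12I(X_a,X_{a'};Y_{aa'}|Q)\Big\}.
\end{equation}
The supremum is over single symbols $X_1,\ldots,X_m$ that are independent given a finite time-sharing variable $Q$, and $Y_{aa'}$ has the law $f(\cdot|X_a,X_{a'})$. Clearly, $\Theta_m$ is nonincreasing in $m$.

\begin{theorem}[Staircase]\label{th:stairs}
For a finite, unambiguous, symmetric two-user channel with strong interference and no cost constraint, $\Theta_m\to\Cb$, and
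\begin{equation}
\lim_{N\to\infty}P_e(N,R)=\begin{cases}0,&0<R<\Cb,\\ 1/m,&\Theta_{m+1}<R<\Theta_m,\quad m=1,2,\ldots\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $m\ge2$ and $0<R<R'<\Theta_m$. Draw $m$ codebooks of rate $R'$ independently, given a common time-sharing sequence. The two terms in \eqref{eq:theta} are the conditions for simultaneous nonunique decoding \cite[Ch.~6]{elgamal}, so some choice of codebooks is reliable for every ordered pair of them. Lemma~\ref{lem:roles}, applied to their uniform distributions, gives $\limsup P_e(N,R)\le1/m$.

Conversely, let $m\ge1$ and $\eta>0$, and suppose that for infinitely many $N$, a common code of rate $R$ succeeds with probability greater than $1-1/m+4\eta$. We show in three steps that $R\le\Theta_{m+1}$.

\emph{Step 1: finding $m+1$ compatible classes.} Let $x(1),\ldots,x(N)$ be the symbols of a uniformly chosen codeword. Fix $\ell$, and let $t,t_1,\ldots,t_\ell$ be independent uniform positions. For given positions, the chain rule yields
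\[
\sum_{j=1}^{\ell}I\big(x(t);x(t_j)\,\big|\,x(t_1),\ldots,x(t_{j-1})\big)\le\log|\X|.
\]
Hence, as in \cite{raghavendra}, there is a set of fewer than $\ell$ positions with the following property. Partition the messages into classes by their symbols in these positions. Let $w_a$ be the probability of class $a$, and let $\iota_a$ be the average over $t,t'$ of $I(x(t);x(t'))$ within that class. Then $\sum_aw_a\iota_a\le(\log|\X|)/\ell$.

Call an ordered pair of classes $(a,a')$ \emph{good} if
\begin{enumerate}
\item[(i)] $w_a,w_{a'}\ge\eta|\X|^{-\ell}/2$;
\item[(ii)] $\iota_a+\iota_{a'}\le2(\log|\X|)/(\eta\ell)$;
\item[(iii)] at least a fraction $\eta$ of its message pairs succeed with conditional probability at least $\eta$.
\end{enumerate}
Pairs that violate (i), (ii), and (iii) contribute at most $\eta$, $\eta$, and $2\eta$ to the success probability. The good pairs thus have total weight $\sum w_aw_{a'}>1-1/m$. The Motzkin--Straus theorem \cite{motzkin} states that in a loopless graph without a clique of size $m+1$, the ordered adjacent pairs have weight at most $1-1/m$. Consequently, there are $m+1$ classes, every two of which are good in at least one order. (If some $(a,a)$ is good, we take $m+1$ copies of $a$.)

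\emph{Step 2: rate bounds for a good pair.} Let $(M_1,M_2)$ now be uniform on the message pairs in (iii). By (i), $H(M_1,M_2)\ge2NR-O(1)$, and hence $H(M_1|M_2)\ge NR-O(1)$.

For each such message pair, the correct decoding set of receiver 1 has probability at least $\eta$ under a product distribution. By the blowing-up lemma \cite{marton}, its Hamming neighborhood of radius $N^{2/3}$ has probability $1-o(1)$, uniformly. Each output lies in at most $e^{o(N)}$ of these neighborhoods. Thus $H(M_1|Y_1)=o(N)$, and likewise $H(M_2|Y_2)=o(N)$. It follows that
\begin{align}
NR-o(N)&\le I(M_1;Y_1|M_2)\le\sum_tI(X_{1t};Y_{1t}|X_{2t}),\label{eq:r1}\\
2NR-o(N)&\le I(M_1;Y_1)+I(M_2;Y_2|M_1)\notag\\
&\le I(M_1;Y_1)+I(M_2;Y_1|M_1)\le\sum_tI(X_{1t},X_{2t};Y_{1t}).\label{eq:r2}
\end{align}
The middle step in \eqref{eq:r2} is the block form of \eqref{eq:strong}, applied for each fixed value of $M_1$. The same bounds hold with the users exchanged.

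\emph{Step 3: restoring independence.} Let $\tilde P_t$ be the distribution of $(X_{1t},X_{2t})$ in Step 2. Let $P_t$ be its distribution for independent uniform messages from the two classes. Choose sets $F_t$ for which $\tilde P_t(F_t)-P_t(F_t)$ is the total variation distance, and put
\[
\zeta=\frac1N\sum_t\big(\mathbf 1\{(X_{1t},X_{2t})\in F_t\}-P_t(F_t)\big).
\]
For independent messages, Pinsker's inequality bounds the covariances of the summands and gives $\E\zeta^2\le\sqrt{\iota_a+\iota_{a'}}$. Step 2 conditions on an event of probability at least $\eta$. The average total variation distance, which is the conditional mean of $\zeta$, is therefore at most $(\iota_a+\iota_{a'})^{1/4}/\sqrt\eta$. By (ii), this tends to zero as $\ell\to\infty$, uniformly in $N$.

By uniform continuity, replacing $\tilde P_t$ by $P_t$ in \eqref{eq:r1} and \eqref{eq:r2} causes an error per symbol that vanishes as $\ell\to\infty$. Take $Q$ to be a uniform position, and let $X_a$ given $Q=t$ be distributed as $x(t)$ within class $a$. Letting $N\to\infty$ and then $\ell\to\infty$ proves $R\le\Theta_{m+1}$.

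This establishes the limit $1/m$. It also shows that $P_e\to0$ for $R<\lim_m\Theta_m$, while $P_e$ stays bounded away from zero for $R>\lim_m\Theta_m$. By Theorem~\ref{th:coding} and symmetry, $\lim_m\Theta_m=\Cb$.
\end{IEEEproof}

Intuitively, identical transmitters can behave differently only because their messages differ. If $m$ mutually compatible roles exist at rate $R$, the users choose the same one with probability $1/m$, and the Motzkin--Straus theorem shows that no other arrangement does better. Steps 1 and 3 take the place of the wringing argument of Dueck \cite{dueck} and Ahlswede \cite{ahlswede82}. They have to keep track of all pairs of classes, since one good pair is not enough.

\section{Computability}

For a finite channel, each $C_1^{(N)}$ can be computed. One might hope that a moderate $N$ suffices, or that some other computable formula gives $\Cb$. The next theorem rules out both.

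\begin{theorem}[Uncomputable Capacity]\label{th:uncomp}
Let $k=2$. For each of the following classes of unambiguous channels, there is no algorithm that takes a channel and a rational tolerance and returns $\Cb$ within that tolerance.
\begin{enumerate}
\item[(a)] The channels $Y_1=G_1X_1+G_2X_2+Z$ of arbitrary dimensions, with standard Gaussian noise $Z$ and cost $\|x\|^2$, where $\beta$ and the entries of $G_1,G_2$ are real algebraic numbers.
\item[(b)] The finite channels with rational transition probabilities and no cost constraint whose ordinary capacity region is the triangle $R_1+R_2\le\log|\Y|$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. Each $Z$, with or without a subscript, is a standard Gaussian vector independent of everything else. The divergence of a vector $V$ from the standard Gaussian distribution is $D(V)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|\F$ is the Frobenius norm.

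\subsection{A Matrix Optimization Problem}

For a graph with $r\ge2$ vertices and adjacency matrix $\mathsf A$, define
\begin{equation}\label{eq:alpha}
\alpha\triangleq\sup\frac1N\Big[2\sum_v\Tr K_v-\sum_{v,w}(I+\mathsf A)_{vw}\Tr K_vK_w\Big],
\end{equation}
over all $N$ and all real positive semidefinite $N\times N$ matrices $K_1,\ldots,K_r$. Note that $0\le\alpha\le r$. This is a matrix version of the Motzkin--Straus problem. Related programs, and the passage from games to graphs used below, appear in \cite{laurent,mancinska}.

In a two-player game, a referee draws a pair of questions and accepts or rejects the pair of answers. We use the following theorem of Ji, Natarajan, Vidick, Wright, and Yuen \cite[Secs.~1.2 and 12.2]{mip}. An algorithm maps each Turing machine to a finite game with two properties. If the machine does not halt, every entangled strategy wins with probability at most $1/2$. If it halts, the game is won with certainty by a finite-dimensional state $\psi$ and projective measurements that are consistent, meaning that $(P\otimes I)\psi=(I\otimes P)\psi$ for each of their projections $P$.

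\begin{lemma}\label{lem:graph}
An algorithm maps each Turing machine to a graph and an integer $q\le r$ such that the following holds, with $\eta_0=(40r^2)^{-2}$. If the machine halts, there are real orthogonal projections $P_v$ of some size $N$ with $P_vP_w=0$ on all edges and $\sum_v\Tr P_v=qN$. Otherwise, $\alpha\le q-\eta_0$.
\end{lemma}

\begin{IEEEproof}
Regard the questions of the two players as distinct, and let $q$ be their total number. The vertices are the question--answer pairs. Join different answers to the same question, and join the rejected combinations whose questions have positive probability.

If the machine halts, write $\psi$ as a matrix $\Psi$. Consistency reads $P_v\Psi=\Psi P_v\T$, so each $P_v$ preserves the range of $\Psi$. For a rejected combination, $P_vP_w\Psi=P_v\Psi P_w\T=0$. Restricting to the range of $\Psi$, viewed as a real space, gives the required projections.

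Now suppose that some matrices $K_v$ give a value above $q-\eta_0$ in \eqref{eq:alpha}. Write $\tr=\Tr/N$, and $\|\cdot\|_2$ for the associated norm. If $S_x$ is the sum of the $K_v$ belonging to question $x$, the value equals
\[
q-\sum_x\|S_x-I\|_2^2-2\sum_{\text{rejected }\{v,w\}}\tr K_vK_w .
\]
Hence $\|S_x-I\|_2<\sqrt{\eta_0}$, and $\tr K_vK_w<\eta_0$ for rejected combinations. Write $K_v=S_x^{1/2}L_vS_x^{1/2}$, where the matrices $L_v\succeq0$ of question $x$ sum to $I$. With $E=S_x^{1/2}-I$, we have $K_v-L_v=EL_v+L_vE+EL_vE$. Both $\|E\|_2$ and $\|E^2\|_2$ are at most $\|S_x-I\|_2$, and $0\preceq EL_vE\preceq E^2$. Thus $\|K_v-L_v\|_2\le3\sqrt{\eta_0}$, and so $\tr L_vL_w\le16\sqrt{\eta_0}$ for rejected combinations.

On a maximally entangled state, the measurements $L_v$ produce the answers $v,w$ with probability $\tr L_vL_w$. They lose with probability at most $16r^2\sqrt{\eta_0}<1/2$, so the machine halts.
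\end{IEEEproof}

\subsection{Nearly Gaussian Interference}

The main difficulty is to control non-Gaussian codes uniformly in the block length. The next lemma bounds what a receiver can gain when its interference departs from white Gaussian noise. It combines a transportation inequality, applied to interference channels in \cite{pw}, with Hermite expansions, applied to them in \cite{abbe}.

\begin{lemma}\label{lem:gauss}
Let $U\in\R^d$ be a bounded random vector, and let $T$ be any side information. Let $V\in\R^d$ be independent of $(U,T)$, with $D=D(V)<\infty$. Let $A$ and $B$ be matrices of equal size with $0<\|B\|^2\le\rho<1$. Put
\[
W=BV+(I-BB\T)^{1/2}Z,\quad F=B\T A,\quad K=\E[UU\T],\quad \hat K=\E\Cov(U|T,AU+Z).
\]
Then $A\hat KA\T\preceq I$ and $K-\hat K\succeq\hat KA\T A\hat K$. Moreover, for all $\theta,\eta>0$,
\begin{equation}\label{eq:gauss}
I(U;AU+W|T)\le I(U;AU+Z|T)+(\theta+\eta+2\rho)D+\frac{\|F\hat KF\T\|\F^2}{4\theta}+\frac{\rho^2}{2\eta}\Tr F(K-\hat K)F\T .
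\end{equation}
\end{lemma}

\begin{IEEEproof}
Subtracting $\E[U|T]$ from $U$ decreases $K$ and changes nothing else, so assume that $\E[U|T]=0$. Estimating $AU$ by $AU+Z$ shows that $A\hat KA\T\preceq I$.

Let $\phi$ be the standard Gaussian density. Given $T$, the density of $AU+Z$ is $\phi e^{\psi_T}$, where
\[
\psi_T(y)=\log\E\big[e^{\langle y,AU\rangle-\|AU\|^2/2}\,\big|\,T\big]
\]
is convex and has a bounded gradient. The same is true of $g(v)=\E\psi_T(AU+Bv+(I-BB\T)^{1/2}Z)$. Using $\phi e^{\psi_T}$ as a trial output density gives
\[
I(U;AU+W|T)\le D(W)+\tfrac12\E\|AU\|^2-\E g(V),
\]
with equality if $V$ is replaced by a standard Gaussian vector $G$.

The entropy power inequality implies $D(\sqrt\rho\,V+\sqrt{1-\rho}\,Z)\le\rho D$ \cite{dembo}. The vector $W$ is obtained from this one by a channel that maps standard Gaussian inputs to standard Gaussian outputs, so $D(W)\le\rho D$. Therefore
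\begin{equation}\label{eq:gdiff}
I(U;AU+W|T)-I(U;AU+Z|T)\le\rho D+\E g(G)-\E g(V).
\end{equation}

Put $W_0=BG+(I-BB\T)^{1/2}Z$ and $\hat U=\E[U|T,AU+W_0]$. Then $\nabla g(G)=F\,\E[\hat U|G]$. Furthermore, $\E\hat U=0$, $\E[\hat U\hat U\T]=K-\hat K$, and
\[
\E[\hat UW_0\T]=\E[\hat U(AU+W_0)\T]-\E[\hat UU\T]A\T=KA\T-(K-\hat K)A\T=\hat KA\T .
\]
Bessel's inequality now gives $K-\hat K\succeq\hat KA\T A\hat K$.

We have $\E[\hat U|G]=\E[\,\E[\hat U|W_0]\,|G]$. Conditional expectation given $G$ maps the Hermite component of degree $j$ of a function of $W_0$ to one of degree $j$, and multiplies its $L^2$ norm by at most $\rho^{j/2}$. Separating the linear component yields
\[
\nabla g(G)=\Lambda G+\Xi(G),\qquad \Lambda=F\hat KF\T,\qquad \E\|\Xi\|^2\le\rho^2\Tr F(K-\hat K)F\T,
\]
where $0\preceq\Lambda\preceq\rho I$.

By Talagrand's inequality \cite{talagrand}, $V$ and $G$ can be coupled with $\E\|V-G\|^2\le2D$. By convexity,
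\begin{align*}
\E g(G)-\E g(V)&\le-\E\langle\Lambda G+\Xi,V-G\rangle\\
&=\tfrac12\big(\Tr\Lambda-\E V\T\Lambda V\big)+\tfrac12\E(V-G)\T\Lambda(V-G)-\E\langle\Xi,V-G\rangle .
\end{align*}
The variational formula for divergence bounds the first term by
\[
\theta D+\tfrac12\Tr\Lambda-\tfrac\theta2\log\det(I+\Lambda/\theta)\le\theta D+\|\Lambda\|\F^2/(4\theta).
\]
The second term is at most $\rho D$, and the third is at most $\eta D+\E\|\Xi\|^2/(2\eta)$. Together with \eqref{eq:gdiff}, this proves \eqref{eq:gauss}.
\end{IEEEproof}

\subsection{Gaussian Channels}

Fix the graph and the integer $q$ of Lemma~\ref{lem:graph}, and let $\lambda$ be a large integer. Below, the constants in $O(\cdot)$ and the required size of $\lambda$ are computable from $r$ alone. Put
\begin{gather*}
\epsilon=\lambda^{-8r},\qquad \tau=\epsilon^2,\qquad\sigma=\epsilon^6,\qquad\mu=\epsilon\sqrt{r^2-1},\qquad\Gamma=\epsilon(rI+\mathsf A),\\
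s_v=\epsilon\lambda^{3r+3v},\qquad\delta_v=\frac{\epsilon^2}{\lambda s_v},\qquad S=\diag(s_v),\qquad\Delta=\diag(\delta_v),\qquad B=(\mu S^{-1})^{1/2},
\end{gather*}
where $v=1,\ldots,r$. Then $\epsilon I\preceq\Gamma\preceq2r\epsilon I\preceq S\preceq I/\lambda$.

The primary input is $X=(U,V)\in\R^r\times\R^r$, and the interfering input is $(U',V')$. The output $Y$ has four parts:
\begin{equation}\label{eq:channel}
\begin{aligned}
Y_a&=S^{1/2}U+BV'+(I-B^2+\tau^2B^2)^{1/2}Z_a,&\quad Y_b&=\Delta^{1/2}U+Z_b,\\
Y_c&=V+\sigma\big((S-\Gamma)^{1/2}U'+Z_c\big),&Y_d&=\Gamma^{1/2}U'+Z_d.
\end{aligned}
\end{equation}
The cost and its limit are
\[
b(u,v)=u\T\Omega u+\|v\|^2,\qquad\Omega=\Gamma+\Delta-\epsilon^2I\succ0,\qquad\beta=q(r\epsilon-\epsilon^2)+r-q\mu .
\]
The channel is unambiguous, because of $Y_b$. Linear changes of variables bring it to the form in Theorem~\ref{th:uncomp}(a).

For blocks of length $N$, put $d=rN$, and let each $r\times r$ matrix act through its tensor product with $I_N$. For a block distribution used by both transmitters, define
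\[
J\triangleq I(X;Y)-\tfrac N2\E b(X)+d\big(\log\sigma+\tfrac12\big).
\]

\begin{lemma}\label{lem:J}
(i) Every finitely supported block distribution satisfies $4J/(N\epsilon^2)\le\alpha+O(1/\lambda)$.

(ii) If projections as in Lemma~\ref{lem:graph} exist, then some centered Gaussian block distribution, with covariance at most $I$ and expected cost $\beta$, satisfies $4J/(N\epsilon^2)\ge q-O(1/\lambda)$.
\end{lemma}

\begin{IEEEproof}
We prove (i) in three steps. Let $K=\E[UU\T]$, $\tilde V=V+\tau Z$, $D=D(\tilde V)$, and $h_0=\frac d2\log2\pi e$. Define $\tilde V'$ in the same way from $V'$. We may write $Y_a=S^{1/2}U+W$ with $W=B\tilde V'+(I-B^2)^{1/2}Z$. For $j=0,\ldots,\lambda$, put $\Sigma_j=S+(j/\lambda)\Delta$ and
\[
I_j=I(U;\Sigma_j^{1/2}U+Z|\tilde V),\qquad \hat K_j=\E\Cov(U|\tilde V,\Sigma_j^{1/2}U+Z).
\]

\emph{Step 1: separating the outputs.} Let $E=Y_c-V$. Since $W$ is a noisy function of $\tilde V'$, and the two users have the same distribution,
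\[
h(Y|X)\ge h_0+h(W)+h(E,Y_d|\tilde V')=3h_0+h(W)+I_0+d\log\sigma .
\]
Let $p$ be the density of $\tilde V$ given $(Y_a,Y_b)$. It is a mixture of Gaussians with covariance $\tau^2I$. Hence the Hessian of $-\log p$ is at most $\tau^{-2}I$, and $\E\|\nabla\log p(\tilde V)\|^2\le d/\tau^2$. As $\tilde V+E$ equals $Y_c$ plus independent noise,
\[
h(Y_c|Y_a,Y_b)\le-\E\log p(\tilde V+E)\le h(\tilde V|Y_a,Y_b)+\frac{\sqrt{d\,\E\|E\|^2}}{\tau}+\frac{\E\|E\|^2}{2\tau^2},
\]
where $\E\|E\|^2\le\sigma^2(d+\Tr K)$. Now use $h(Y)\le h(Y_a,Y_b,Y_c)+h(Y_d)$, the Gaussian bound on $h(Y_d)$, and $h(\tilde V)=h_0+\frac12(\E\|\tilde V\|^2-d)-D$. This gives
\begin{equation}\label{eq:step1}
J\le I(U;Y_a,Y_b|\tilde V)-I_0-D+\tfrac12\log\det(I+\Gamma^{1/2}K\Gamma^{1/2})-\tfrac12\Tr\Omega K+3\epsilon^4(d+\Tr K).
\end{equation}

\emph{Step 2: reduction to covariances.} The numbers $u_j=\Tr\Delta(K-\hat K_j)$ lie in $[0,\Tr\Delta K]$. There is a $j\ge1$ with
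\[
u_j\le2u_{j-1}+2^{1-\lambda}\Tr\Delta K,
\]
since otherwise $u_\lambda>\Tr\Delta K$. Fix this $j$, and write $\hat K=\hat K_j$ and $u=u_j$. The Gaussian entropy bound gives $I_{i+1}-I_i\le\Tr(\Delta\hat K_i)/(2\lambda)$. Since $2^{-\lambda}\le\epsilon^4$,
\begin{equation}\label{eq:level}
I_j-I_0\le\frac j{2\lambda}\Tr\Delta K-\frac{u}{4\lambda}+\epsilon^4\Tr K .
\end{equation}

The output $Y_b$ is equivalent to two independent observations of $U$, with gains $(j\Delta/\lambda)^{1/2}$ and $((1-j/\lambda)\Delta)^{1/2}$. The second adds at most $\frac12(1-j/\lambda)\Tr\Delta K$ to the mutual information. Stack the first with $Y_a$, pad $B$ with zeros, and apply Lemma~\ref{lem:gauss} with side information $\tilde V$ and interference $\tilde V'$. Here $A\T A=\Sigma_j$, $F=\sqrt\mu\,I$, and $\rho=\mu/s_1\le r\lambda^{-3r-3}$. With $\eta=1/\lambda$ and $\theta=1-3/\lambda$, the coefficient of $D$ in \eqref{eq:gauss} is at most one. By \eqref{eq:level},
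\begin{equation}\label{eq:ab}
I(U;Y_a,Y_b|\tilde V)-I_0-D\le\tfrac12\Tr\Delta K-\frac u{4\lambda}+\frac{\mu^2\|\hat K\|\F^2}{4\theta}+\frac{\lambda\rho^2\mu}2\Tr(K-\hat K)+\epsilon^4\Tr K .
\end{equation}

The lemma also gives $\hat K\preceq S^{-1}$, so $\|\Gamma^{1/2}\hat K\Gamma^{1/2}\|\le1/\lambda$. For $x\ge0$, the function $x-\log(1+x)$ is increasing and at least $x^2(1-x)/2$. Since $K\succeq\hat K$,
\begin{equation}\label{eq:logdet}
\log\det(I+\Gamma^{1/2}K\Gamma^{1/2})\le\Tr\Gamma K-\tfrac12(1-1/\lambda)\Tr[(\Gamma\hat K)^2].
\end{equation}

\emph{Step 3: the quadratic form.} Insert \eqref{eq:ab} and \eqref{eq:logdet} into \eqref{eq:step1}. The terms linear in $K$ add up to $(\epsilon^2/2+4\epsilon^4)\Tr K$. After writing $K=\hat K+(K-\hat K)$, the total coefficient of $\Tr(K-\hat K)$ is at most
\[
\epsilon^2+r^3\epsilon\lambda^{-6r-5}\le\epsilon\lambda^{-6r-2}/8=\delta_r/(8\lambda).
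\]
This contribution is absorbed by half of the penalty $u/(4\lambda)$.

For the other half, divide $\hat K$ into $N\times N$ blocks $\hat K_{vw}$. Let $K^{\rm d}$ be its block-diagonal part and $K^{\rm o}=\hat K-K^{\rm d}$. Since $K-\hat K\succeq\hat KS\hat K$, and $\delta_vs_w\ge\epsilon^2\lambda^2$ for $v<w$,
\[
\frac u{8\lambda}\ge\frac1{8\lambda}\sum_{v,w}\delta_vs_w\|\hat K_{vw}\|\F^2\ge\frac{\epsilon^2\lambda}{16}\|K^{\rm o}\|\F^2 .
\]
With $\Gamma_0=rI+\mathsf A$, we obtain
\[
\frac{4J}{\epsilon^2}\le2\Tr\hat K+(r^2-1)\|\hat K\|\F^2-\Tr[(\Gamma_0\hat K)^2]-\frac\lambda4\|K^{\rm o}\|\F^2+O(1/\lambda)\big(N+\|\hat K\|\F^2\big).
\]
Moreover,
\begin{align*}
\Tr[(\Gamma_0\hat K)^2]&\ge\Tr[(\Gamma_0K^{\rm d})^2]-8r^2\|K^{\rm d}\|\F\|K^{\rm o}\|\F\\
&\ge\Tr[(\Gamma_0K^{\rm d})^2]-\frac\lambda8\|K^{\rm o}\|\F^2-\frac{128r^4}\lambda\|K^{\rm d}\|\F^2 .
\end{align*}
For large $\lambda$, the terms in $K^{\rm o}$ have a negative total coefficient and can be dropped. Finally,
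\[
\Tr[(\Gamma_0K^{\rm d})^2]-(r^2-1)\|K^{\rm d}\|\F^2=\sum_{v,w}(I+\mathsf A)_{vw}\Tr\hat K_{vv}\hat K_{ww}\triangleq\mathcal Q\ge\|K^{\rm d}\|\F^2 .
\]
Thus $4J/\epsilon^2\le2\Tr K^{\rm d}-(1-O(1/\lambda))\mathcal Q+O(N/\lambda)$. Rescaling the matrices in \eqref{eq:alpha} proves (i).

For (ii), let $n_v=\Tr P_v$ and $\kappa_v=(r\epsilon-\epsilon^2)/\Omega_{vv}$, so that $1-O(1/\lambda)\le\kappa_v\le1$. Take $U$ and $V$ independent and Gaussian, with covariances
\[
K=\bigoplus_v\kappa_vP_v\qquad\text{and}\qquad I-\mu\bigoplus_vP_v .
\]
The expected cost is $\beta$, and $I(X;Y)=I(U;Y_a,Y_b)+I(V;Y_c,Y_d)$.

On the range of $P_v$, the interference plus noise in $Y_a$ has variance $1-\mu(\mu-\tau^2)/s_v$. The combined signal-to-noise ratio of $Y_a$ and $Y_b$ there is at least $\kappa_v(s_v+e_v)$, where $e_v=\delta_v+\mu(\mu-\tau^2)$. We have $2I_0=\sum_vn_v\log(1+\kappa_vs_v)$ and $e_v(s_v+e_v)=O(\epsilon^2/\lambda)$. Hence
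\[
2\big(I(U;Y_a,Y_b)-I_0\big)\ge\sum_vn_v\kappa_ve_v(1-s_v-e_v)\ge\Tr\Delta K+\mu^2qN-O(N\epsilon^2/\lambda).
\]
Next, $h(Y_c,Y_d)\ge h(V)+h(Y_d)$ gives
\[
I(V;Y_c,Y_d)\ge\tfrac{qN}2\log(1-\mu)+\tfrac12\Tr\Gamma K-\tfrac14\Tr[(\Gamma K)^2]-I_0-d\log\sigma .
\]
Since $P_vP_w=0$ on edges, $\Tr[(\Gamma K)^2]\le\epsilon^2r^2qN$. Adding the two bounds and subtracting half the total cost yields
\[
J\ge qN\Big(\frac{\epsilon^2}2+\frac{\mu^2}2-\frac{\mu^2}4-\frac{\epsilon^2r^2}4\Big)-O(N\epsilon^2/\lambda)=\frac{N\epsilon^2}4\big(q-O(1/\lambda)\big).
\]
\end{IEEEproof}

Intuitively, $U$ is a weak signal whose first-order rate is offset by its cost. At second order, the widely spread gains $s_v$ penalize correlation between its components, and $Y_d$ penalizes overlap along the edges of the graph. The strong signal $V$ backs off slightly where $U$ is active, which removes most of the penalty for concentrating $U$ in a subspace. The block length plays the role of the dimension of the entangled strategy.

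\begin{IEEEproof}[Proof of Theorem~\ref{th:uncomp}(a)]
Choose $\lambda$ so that both error terms in Lemma~\ref{lem:J} are at most $\eta_0/4$. Put $c_0=-r(\log\sigma+1/2)$. By Theorem~\ref{th:coding} and \eqref{eq:fano}, $\Cb$ is approached by finitely supported distributions. Lemmas~\ref{lem:graph} and~\ref{lem:J} then show that $\Cb-\beta/2-c_0$ is at least $\epsilon^2(q-\eta_0/4)/4$ if the machine halts, and at most $\epsilon^2(q-3\eta_0/4)/4$ otherwise. Approximating $\Cb$ would therefore decide the halting problem.
\end{IEEEproof}

\subsection{Finite Channels}

\begin{IEEEproof}[Proof of Theorem~\ref{th:uncomp}(b)]
We first quantize the channel \eqref{eq:channel}, and then remove its cost and add a time-division mode.

\emph{Quantization.} Let $[\cdot]$ clip each coordinate to $[-\nu,\nu]$ and round it to a multiple of $1/\nu$, for an integer $\nu$. Restrict the inputs to this grid and quantize the output. Call the resulting finite channel $\hat f$, with alphabets $\hat\X$ and $\hat\Y$. Let $\hat J$ be the supremum of $I(X;\hat Y)/N-\E b(X)/2$ over all block distributions used by both transmitters. If the machine does not halt, data processing and Lemma~\ref{lem:J}(i) give $\hat J\le c_0+\epsilon^2(q-3\eta_0/4)/4$.

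If it halts, write the Gaussian input $X$ of Lemma~\ref{lem:J}(ii) as a linear image of a standard Gaussian vector $\xi\in\R^{2d}$. Let $\hat Y$ be the output of $\hat f$ when both users quantize their inputs, with the same noise as in $Y$. All coordinate variances are bounded independently of $N$, so $\E\|\hat Y-Y\|^2/N\to0$ as $\nu\to\infty$, uniformly in $N$.

Let $LY=\E[\xi|Y]$, with error covariance $\Sigma$. Both $\|L\|$ and $\|\Sigma^{-1}\|$ are bounded in terms of the channel alone. Using the Gaussian density with covariance $\Sigma$ as a trial density,
\[
I([X];\hat Y)\ge h(\xi)-h(\xi-L\hat Y)\ge I(X;Y)-\tfrac12\big(\E\|\Sigma^{-1/2}(\xi-L\hat Y)\|^2-2d\big).
\]
The last term and the change in cost, per symbol, vanish at a computable rate that does not depend on $N$. We can thus compute a $\nu$ for which halting implies $\hat J\ge c_0+\epsilon^2(q-\eta_0/2)/4$.

\emph{Time division.} Let $M\ge|\hat\Y|$ be a large integer, and put $\Y=\hat\Y\times\{1,\ldots,M\}^3$. An input is either a \emph{normal} symbol $(x,i)\in\hat\X\times\{1,\ldots,M\}$, a \emph{solo} symbol from $\Y$, or \emph{silence}. The output $(y,z)$ is defined as follows.
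\begin{itemize}
\item If the inputs are normal symbols $(x,i)$ and $(x',i')$, then $y\sim\hat f(\cdot|x,x')$. Independently, the first entry of $z$ is $i$, except that it is replaced by a uniform symbol with probability $b(x)/(2\log M)$. The other two entries are independent and uniform.
\item If the primary input is a solo symbol and the other user is silent, the output is that symbol.
\item Otherwise, the output is uniform on $\Y$.
\end{itemize}
This channel is unambiguous. For any input pair, the divergences of the two receivers' outputs from the uniform distribution sum to at most $\log|\Y|$, because $2\log(|\hat\Y|M)\le\log|\Y|$. By Fano's inequality, $R_1+R_2\le\log|\Y|$, and time division achieves this triangle.

Let $b_{\max}$ be the largest cost on $\hat\X$. Normal symbols with independent uniform indices $i$ show that
\begin{equation}\label{eq:finlow}
\Cb\ge\log M+\hat J-H_2\big(b_{\max}/(2\log M)\big).
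\end{equation}
For an upper bound, take any block distribution. Let $p_t$ be the probability of a normal symbol at time $t$, and let $\vartheta$ be the average of $1-p_t^2$. Let $\hat X$ consist of the $x$-parts of the input, with zero in place of each symbol that is not normal. Couple the $y$-parts with the output $\hat Y$ of $\hat f$ on these blocks, so that they agree whenever both symbols are normal. The $y$-parts then carry at most
\[
I(\hat X;\hat Y)+N\big(H_2(\vartheta)+\vartheta\log|\hat\Y|\big)
\]
nats about the primary input. The $z$-parts add at most their expected divergence from the uniform distribution. A solo symbol meets silence with probability at most $(1-p_t)^2/4\le(1-p_t^2)/4$, so this divergence is at most
\[
N\big[(1-\vartheta/4)\log M-\tfrac12\E b(\hat X)+\tfrac12\vartheta b_{\max}\big].
\]
Maximizing over $\vartheta$ gives
\begin{equation}\label{eq:finup}
\Cb\le\log M+\hat J+\log\big(1+|\hat\Y|e^{b_{\max}/2}M^{-1/4}\big).
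\end{equation}
By \eqref{eq:finlow} and \eqref{eq:finup}, a computable choice of $M$ preserves a gap between halting and nonhalting machines.

Finally, round $\hat f$ and the replacement probabilities to rational numbers. This does not affect the ordinary capacity region. By the same coupling argument, a change of $\vartheta\le1/2$ in total variation changes $\Cb$ by at most $H_2(\vartheta)+\vartheta\log|\Y|$, so the gap survives a sufficiently fine rounding.
\end{IEEEproof}

\section{Example}

A collision channel shows that all the steps in Theorem~\ref{th:stairs} occur. Each user is either silent or sends one of $M$ symbols. Both receivers learn which users are active and, if exactly one is, its symbol. The channel is unambiguous, and the interference is strong because the two outputs determine each other. Put $L=\log M$.

If $X_a$ is active with probability $p_a$, then $I(X_a;Y_{aa'}|X_{a'})\le H_2(p_a)+Lp_a(1-p_{a'})$, with equality for uniform symbols. Averaging over the pairs bounds $\Theta_m$ from above. The bound is attained by letting $Q$ permute the $m$ roles uniformly. Thus $\Theta_m=\max_pF_m(p)$, where, with $u_a=p_a-1/2$,
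\begin{align*}
F_m(p)&=\frac1m\sum_aH_2(p_a)+\frac L{m(m-1)}\sum_{a\ne a'}p_a(1-p_{a'})\\
&=\frac L4+\frac1m\sum_a\Big[H_2\big(\tfrac12+u_a\big)+\frac{Lu_a^2}{m-1}\Big]-\frac{L(\sum_au_a)^2}{m(m-1)} .
\end{align*}
The inequality $H_2(1/2+u)\le\log2-2u^2$ is tight to second order. Hence $\Cb=\log2+L/4$, which is attained by single symbols with $p=1/2$, and $\Theta_m>\Cb$ if and only if $L>2(m-1)$.

The thresholds above $\Cb$ are distinct. Indeed, $F_{m+1}$ is the average of $F_m$ over the deletions of one coordinate. If $\Theta_{m+1}=\Theta_m$, then every deletion from a maximizer of $F_{m+1}$ maximizes $F_m$. Such a point is interior and satisfies $H_2'(p_a)+L(1-2\bar p)=0$, where $\bar p$ is the mean of its other coordinates. This mean cannot depend on which coordinate was deleted. All $p_a$ are therefore equal, and $\Theta_m=\Cb$.

For $M=2^{16}$, the common-code capacity is $C_1=\Cb=5$ bits, whereas time division gives each user $8$ bits. As the rate increases beyond $5$ bits, the limiting error probability takes the values $1/6$, $1/5$, $1/4$, $1/3$, $1/2$, and $1$, in this order. As $M\to\infty$, every value $1/m$ appears, and the factor $1/2$ in Corollary~\ref{cor:half} is approached.

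\section{Summary and Conclusions}

For memoryless interference channels whose transmitters share one codebook, the following was proved:
\begin{itemize}
\item The capacity is the multiletter constrained information capacity for unambiguous channels, and zero for ambiguous ones.
\item For finite, unambiguous, symmetric two-user channels with strong interference and no cost constraint, the least error probability tends to $1/m$ between the thresholds $\Theta_{m+1}$ and $\Theta_m$.
\item With two users, no algorithm computes the capacity of all linear Gaussian vector channels, nor of all finite channels whose ordinary capacity region is the time-division triangle.
\end{itemize}

For unambiguous channels, a mutual information computed with equal distributions is thus a lower bound on a well-defined capacity, and longer blocks make the optimized bound tight. However, no computable rule says how long the blocks must be for a given accuracy. A matching upper bound for a WDM model has to use the particular structure of that model. Whether the staircase persists without strong interference remains open.

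\end{document}
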